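# Blind Deconvolution on Directed Graphs: Exact Recovery of Every Invertible Filter under a Non-Normality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the joint recovery of a graph filter and its sparse inputs from noise-free outputs on a known directed graph with $N$ nodes. Existing guarantees assume a symmetric or normal shift operator. The guarantee for linear programming also requires the filter to be close to one chosen in advance. We show that non-normality removes this requirement. Suppose that the shift has a *non-normality gap* $\gamma>0$, meaning that no non-scalar filter is a normal matrix, and that the inputs are Bernoulli-Gaussian with any density $\theta\in(0,1)$. Then a spectral step followed by one linear program recovers every invertible filter and all its inputs exactly, up to scale, with high probability. Up to logarithmic factors, $\nu(\mu+1/\theta)(1-\theta)^{-2}\gamma^{-4}$ signals suffice, where $\mu$ and $\nu$ are coherence parameters of the shift. The bound does not depend on the order or conditioning of the filter, and the shift need not be diagonalizable. An example shows that the factor $\mu+1/\theta$ is necessary. For fixed $\theta$, polylogarithmically many signals suffice on shallow acyclic digraphs and, under degree conditions, for diffusion with random node rates on expanders.

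## 1. Introduction

Influence in social networks, citations among documents and flows in infrastructure networks all have a direction. Even over undirected links, diffusion is asymmetric when nodes react at different rates. Graph signal processing (GSP) describes such linear dynamics by graph filters, which are polynomials in a graph-shift operator (GSO) [1]. The GSO of a directed graph (digraph) is typically not normal. Its eigenvectors are oblique, and they may fail to form a basis.

**Problem description.** We observe $P$ signals $y_p=Hx_p$, where $H$ is an unknown invertible polynomial in a known GSO $S$ and the inputs $x_p$ are unknown and sparse. The task is to recover $H$ and the inputs, and hence to locate the sources of the diffusion. We ask when this can be done efficiently with $P\ll N$ and with no prior estimate of $H$.

**Related work and contributions.** Segarra et al. [2] approached this problem by matrix lifting. Their guarantee assumes a normal GSO with distinct eigenvalues and a randomized Fourier model. Ye, Shafipour and Mateos [3] proposed a linear program over the inverse filter, following work on calibration and circular convolution [4, 5]. Ye and Mateos [6] analyzed this program for symmetric GSOs and densities $\theta\le0.324$. Their condition asks the frequency response to be close to the vector that defines the program's constraint, and they do not give a way to find such a vector. The survey [7] names recovery guarantees for digraphs as a main open challenge. It asks in particular for results that allow non-diagonalizable GSOs and identify the quantities that drive performance.

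Published guarantees for arbitrary invertible filters use many more signals. On the directed cycle, the guarantee in [8] uses about $N^{4.5}$. Dictionary learning [9] ignores the graph and needs at least $N$. Closest to our use of second moments, Zare, Shi and Sun [10] estimate the signs of a frequency response from a nonstationary input covariance. Shafipour et al. [11] identify filters on unknown digraphs from input and output statistics. In our setting the inputs are white, and the sign and phase information comes from the GSO itself.

Our contributions concern noise-free data and Bernoulli-Gaussian inputs.

1. Theorem 1 gives exact recovery of every invertible filter, at every density below one, for every GSO with a positive non-normality gap. The sample size is governed by three computable parameters of $S$.
2. Theorem 2 shows that for nilpotent GSOs, such as adjacency matrices of acyclic digraphs, the unmodified program of [3, 6] recovers every invertible filter.
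3. We characterize when the gap is positive and give a digraph on which Theorem 1 is sharp up to logarithms. We also bound the parameters for explicit families.

Normal GSOs have zero gap, so these results do not cover the symmetric setting of [6].

The main new ingredient is a quadratic form, computable from the data, whose expectation is Henrici's departure from normality [12] of the *residual* filter. Henrici's quantity appears in [13] as an index of the GSO itself. We also borrow three ideas: data-driven linear constraints from phase retrieval [14], fresh samples at each iteration from the golfing scheme [15], and least-squares dual certificates from sparse recovery [16].

Section 2 states the problem and Section 3 gives the algorithm. Section 4 contains the guarantees, Section 5 the examples, and Section 6 the conclusions. All proofs are in the appendices.

*Notation:* We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $[A,B]=AB-BA$. The symbols $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_{1,1}$ denote the Frobenius, operator (or Euclidean) and entrywise $\ell_1$ norms. The entrywise product is $\circ$, the adjoint is $^*$, and $e_i$ is the $i$th coordinate vector. The letters $C,c$ denote positive absolute constants that may change from line to line.

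## 2. Preliminaries and Problem Statement

### 2.1. Graph signal processing background

Let $\mathcal G$ be a digraph on $N\ge2$ nodes. A GSO is a matrix $S\in\mathbb R^{N\times N}$ with $S_{ij}=0$ unless $i=j$ or there is an arc from $j$ to $i$. We assume throughout that $S$ is not a multiple of $I$.

List the eigenvalues $\lambda_1,\dots,\lambda_N$ with algebraic multiplicity. Attach to each a unit left eigenvector $u_k\in\mathbb C^N$, so that $u_k^*S=\lambda_ku_k^*$. For a repeated eigenvalue, choose an orthonormal basis of its left eigenspace and run through it cyclically. Vectors therefore repeat when $S$ is not diagonalizable.

### 2.2. Graph filters and their departure from normality

The graph filters form the algebra
$$\mathcal A:=\{w(S): w\text{ a real polynomial}\}.$$
Its dimension $r\le N$ is the degree of the minimal polynomial of $S$. We equip $\mathcal A$ with $\langle\cdot,\cdot\rangle$ and write $\mathcal A_0$ for its traceless subspace. The frequency response of $W=w(S)$ is $\tilde w_k:=w(\lambda_k)$, and $u_k^*W=\tilde w_ku_k^*$.

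The squared departure from normality of $W$ is
$$\Delta(W):=\|W\|_F^2-\sum_{k=1}^N|\tilde w_k|^2. \tag{1}$$
Schur's inequality states that $\Delta(W)\ge0$, with equality exactly when $W$ is normal [12]. Adding a multiple of $I$ to $W$ does not change $\Delta(W)$.

**Definition 1 (Gap and coherences).** Let $B_1,\dots,B_r$ be an orthonormal basis of $\mathcal A$. Set
$$\gamma:=\min_{W\in\mathcal A_0,\ \|W\|_F=1}\Delta(W),\qquad 
\mu:=\max\Big\{1,\Big\|\sum_{s=1}^rB_sB_s^\top\Big\|\Big\},\qquad 
\nu:=\max_k\sum_{l=1}^N|u_k^*u_l|^2 .$$

The gap $\gamma\in[0,1]$ measures how far the non-scalar filters are from being normal. The coherence $\mu$ does not depend on the basis, and it is large when many filters send their output along the same direction. The coherence $\nu\ge1$ measures how closely the left eigenvectors cluster.

### 2.3. Problem formulation

We are given $S$ and $Y=HX\in\mathbb R^{N\times P}$, where $H\in\mathcal A$ is invertible and $X$ is sparse. We seek $H$ and $X$ up to a common scale factor. The order of $H$ is neither known nor bounded. By the Cayley-Hamilton theorem, $H^{-1}\in\mathcal A$.

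## 3. Convex Relaxation for Non-Normal Shifts

### 3.1. A linear program with a learned constraint

In basis-free form, the estimator of [3, 6] is
$$\min_{G\in\mathcal A}\ \|GY\|_{1,1}\quad\text{s. to}\quad \operatorname{tr}G=N. \tag{2}$$
The discussion in [6] indicates that the ideal constraint fixes $\operatorname{tr}(GH)$ rather than $\operatorname{tr}G$. We learn this constraint from the data.

Let $J:=\operatorname{Re}\sum_ku_ku_k^*$. If $y=Hx$ and $\mathbb E[xx^\top]=I$, then for all $G\in\mathcal A$,
$$\mathbb E\big[(Gy)^\top(I-J)(Gy)\big]=\|GH\|_F^2-\sum_k|\tilde g_k\tilde h_k|^2=\Delta(GH). \tag{3}$$
The left side is a quadratic form in $G$ that can be estimated without knowing $H$. When $\gamma>0$, it vanishes exactly on the multiples of $H^{-1}$. The inverse filter is thus approximated by the solution of an eigenvalue problem.

That solution is accurate only on average over the nodes, whereas exact recovery needs control at every node. A few correction steps on fresh signals provide this control.

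### 3.2. Algorithm

Let $T:=\lceil\log(NP)\rceil$ and $n:=\lfloor P/(T+3)\rfloor$. Take disjoint batches $Y_0,\dots,Y_T,Y',Y''$ of $n$ columns each. Define the symmetric bilinear forms
$$m_t(G,G'):=\tfrac1n\langle GY_t,G'Y_t\rangle,\qquad q_t(G,G'):=\tfrac1n\langle GY_t,(I-J)G'Y_t\rangle .$$

**Algorithm 1.**

1. Let $G_0$ minimize $q_0(G,G)$ over $G\in\mathcal A$ with $m_0(G,G)=N$. Put $\mathcal H:=\{D\in\mathcal A:m_0(D,G_0)=0\}$.
2. For $t=1,\dots,T$, set
$$G_t:=G_{t-1}+\arg\min_{D\in\mathcal H}\big\{q_0(D,D)+2q_t(D,G_{t-1})\big\}.$$
3. Solve the linear program
$$\hat G:=\arg\min_{G\in\mathcal A}\ \|GY'\|_{1,1}+\|GY''\|_{1,1}\quad\text{s. to}\quad m_0(G,G_T)=N. \tag{4}$$
4. Return $\hat G$ and $\hat X:=\hat GY$.

Given $J$ and a basis of $\mathcal A$, the algorithm solves one generalized symmetric eigenproblem of size $r$, then $T$ linear systems of size $r-1$, and one linear program. It needs neither an initial guess nor the value of $\theta$. We assume exact arithmetic.

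## 4. Recovery Guarantees

We use the input model of [6].

**Definition 2 (Bernoulli-Gaussian model).** The matrix $X$ is Bernoulli-Gaussian with density $\theta$ if $X_{ip}=\Omega_{ip}\xi_{ip}/\sqrt\theta$, where all $\Omega_{ip}\sim\text{Bernoulli}(\theta)$ and $\xi_{ip}\sim\text{Normal}(0,1)$ are independent.

From now on, $\delta\in(0,1/2]$ and $\mathcal L:=\log(NP/\delta)$.

### 4.1. Exact recovery conditions

**Theorem 1 (Exact recovery).** *Let $S$ have gap $\gamma>0$, and let $X\in\mathbb R^{N\times P}$ be Bernoulli-Gaussian with density $\theta\in(0,1)$. Suppose that*
$$P\ \ge\ C\,\frac{\nu\,(\mu+1/\theta)}{(1-\theta)^2\,\gamma^4}\,\mathcal L^5 . \tag{5}$$
*Then, with probability at least $1-\delta$, the following holds simultaneously for every invertible $H\in\mathcal A$. On input $Y=HX$, Algorithm 1 is well defined and returns $\hat G=\zeta H^{-1}$ and $\hat X=\zeta X$ for some scalar $\zeta\neq0$.*

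*Proof.* See Appendix A.

The filter does not appear in (5). Its frequency response may change sign or phase arbitrarily, and its condition number may be arbitrarily large. There is also no permutation ambiguity, so each source is assigned to the correct node.

### 4.2. Acyclic digraphs

Any weighted adjacency matrix of an acyclic digraph is nilpotent. Such a GSO has no Fourier basis, yet for it the constraint need not be learned.

**Theorem 2 (Nilpotent shifts).** *Let $S\ne0$ be nilpotent, and let $X$ be Bernoulli-Gaussian with density $\theta\in(0,1)$. Suppose that $P$ is even and*
$$P\ge C(\mu+1/\theta)(1-\theta)^{-2}\mathcal L^4 .$$
*Then, with probability at least $1-\delta$, for every invertible $H\in\mathcal A$ the program (2) has a unique solution, which is a nonzero multiple of $H^{-1}$.*

*If $S$ is a weighted adjacency matrix of an acyclic digraph whose longest path has $\ell$ arcs, then $\mu\le\ell+1$. For the unweighted directed path, $\mu\le1+\log N$.*

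*Proof.* See Appendix B.

Filters on the directed path are causal convolutions truncated to $N$ samples. There the constraint in (2) fixes the leading tap, as in classical linear prediction. For fixed $\theta$, Theorem 2 recovers every such filter with a nonzero leading tap from polylogarithmically many channels.

### 4.3. The role of the parameters

A positive gap is exactly what second moments need in order to identify the filter. It is also the generic situation.

**Proposition 1 (Meaning of the gap).**

*(a) We have $\gamma>0$ if and only if every invertible $H\in\mathcal A$ is determined within $\mathcal A$, up to sign, by $HH^\top$.*

*(b) On any weakly connected digraph, $\gamma>0$ for Lebesgue-almost every choice of arc weights and diagonal entries.*

The next example shows that neither term of $\mu+1/\theta$ can be dropped from (5).

**Proposition 2 (A matching lower bound).** *Let $S=\sum_{j=2}^Nj\,(e_1+e_j)e_j^\top$, an in-star with self-loops. Then $\gamma\ge1/2$, $\nu\le2$ and $(N-1)/2\le\mu\le N$.*

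*If $P\le N-2$, then for every $X$ there is a non-scalar invertible $W\in\mathcal A$ such that $WX$ has the same support as $X$. For any $P$ and Bernoulli-Gaussian $X$, such a $W$ exists with probability at least $1-\theta P$.*

When such a $W$ exists, the pairs $(H,X)$ and $(HW^{-1},WX)$ give the same data and have the same support. Unique recovery on this digraph therefore requires $P\ge c(\mu+1/\theta)$. For $\theta\le1/2$, this matches (5) up to the logarithms. Both propositions are proved in Appendix C.

## 5. Examples

This section bounds the three parameters for explicit GSOs. The proofs are in Appendix D. We write $\lambda_{\mathcal G}$ for the second smallest Laplacian eigenvalue of the underlying unweighted, undirected graph.

**Proposition 3 (Coherence bounds).** *We always have $\mu,\nu\le r$. If $S=V\Lambda V^{-1}$ with $\Lambda$ diagonal, then also $\mu,\nu\le\|V\|^2\|V^{-1}\|^2$.*

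The next GSO models consensus in a hierarchy. In general it has several distinct eigenvalues and nontrivial Jordan blocks.

**Proposition 4 (Acyclic Laplacians).** *Let $A$ be the adjacency matrix of an unweighted acyclic digraph with total degrees at most $d$ and longest path of $\ell$ arcs. For $S=\operatorname{diag}(A\mathbf 1)-A$,*
$$\mu,\nu\le(d+1)(\ell+1),\qquad \gamma\ge\lambda_{\mathcal G}/(18d^2).$$

The last family is heat diffusion over undirected links in which each node has its own rate. Equal rates give $\gamma=0$, while random rates open a gap.

**Proposition 5 (Heterogeneous diffusion).** *Let $L$ be the Laplacian of a connected simple graph in which any two nodes have at most $\kappa$ common neighbors. Suppose that all degrees lie between $C(\kappa+1)\log N$ and $d$. Let $S=\operatorname{diag}(z_1,\dots,z_N)L$, with the $z_i$ independent and uniform on $[1,2]$. Then $\mu,\nu\le2$, and with probability at least $1-1/N$,*
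$$\gamma\ge c\,\lambda_{\mathcal G}/d^8 .$$

Substituting these bounds into Theorems 1 and 2 gives the following.

**Corollary 1.** *Fix $\theta$ and $\delta$. With probability at least $1-\delta$, every invertible filter and its Bernoulli-Gaussian inputs are recovered exactly, up to scale, from $P=(\log N)^{O(1)}$ noise-free signals in each of these cases:*

1. *$S$ is a weighted adjacency matrix of an acyclic digraph with $\ell\le(\log N)^{O(1)}$, or the adjacency matrix of the directed path.*
2. *$S$ is as in Proposition 4, with $d,\ \ell,\ 1/\lambda_{\mathcal G}\le(\log N)^{O(1)}$.*
3. *$S$ is as in Proposition 5, with $d,\ 1/\lambda_{\mathcal G}\le(\log N)^{O(1)}$, and the rates lie outside an event of probability at most $1/N$.*

With high probability, case 3 includes Erdős-Rényi graphs of mean degree $C\log N$. These have $\kappa\le2$ and degrees comparable to the mean, and they satisfy $\lambda_{\mathcal G}\ge1$ by the matrix Chernoff bound [17, Thm. 1.1].

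## 6. Concluding Summary and Future Work

When the GSO has a non-normality gap, identity (3) turns the search for the inverse filter into an eigenvalue problem. A linear program then makes the estimate exact. This gives recovery guarantees for every invertible filter without any diagonalizability assumption, and it identifies $\gamma$, $\mu$ and $\nu$ as the governing quantities.

Several questions remain open.

- Observation noise and rounding errors are not analyzed here. Ill-conditioned filters amplify both.
- The gap vanishes for normal GSOs. It also vanishes for irreducible doubly stochastic ones, where $\mathbf 1\mathbf 1^\top/N$ is a filter.
- We do not know whether the factor $\nu$ in (5) is necessary, and the powers of $\gamma$ and $\mathcal L$ are not optimized.
- For directed Erdős-Rényi graphs, we have no bound on $\mu$ better than $N$.

## Appendix A. Proof of Theorem 1

The map $G\mapsto W=GH$ is a linear bijection of $\mathcal A$, and $GY=WX$. Algorithm 1 uses $G$ only through $GY$. We may therefore work with $W$ and $X$, write $W_t=G_tH$, and regard $m_t$, $q_t$ and $\mathcal H$ as defined in these coordinates. The filter has now disappeared, so one success event serves all $H$. We must show that (4) returns a nonzero multiple of $I$.

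Put $\bar\mu:=\mu+1/\theta$ and $\varepsilon:=(1-\theta)\gamma/32$. Throughout this appendix we assume
$$C\,\bar\mu\,\mathcal L^4(1-\theta)^{-2}\gamma^{-2}\le n\le P, \tag{A.1}$$
with $C$ sufficiently large. Note that $e^{\mathcal L}\ge\max\{NP,4\}$.

Call a random $\Xi\in\mathcal A$ *weakly $\eta$-small* if, for every fixed $B\in\mathcal A$,
$$\Pr\big[\,|\langle B,\Xi\rangle|>\eta\|B\|_F\,\big]\le e^{-8\mathcal L}.$$
By conditioning, the same bound holds for any random $B$ independent of $\Xi$. The norm $\|\Xi\|_F$ itself need not be small.

The theorem follows from two propositions.

**Proposition 6 (The learned constraint).** *There is a weakly $\eta$-small $\Xi$, depending only on $X_0,\dots,X_T$, with*
$$\eta=C\gamma^{-1}\sqrt{\nu\mathcal L/(\theta n)},$$
*such that the following holds with probability at least $1-e^{-8\mathcal L}$. Steps 1 and 2 are well defined, and $W\mapsto m_0(W,W_T)$ is a nonzero multiple of $W\mapsto\langle W,I+\Xi\rangle$.*

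**Proposition 7 (Exactness of the linear program).** *Let $X',X''$ be independent batches. Let $\Xi$ be independent of $(X',X'')$ and weakly $\eta$-small, where*
$$\eta\le \frac{c\,(1-\theta)\gamma}{\mathcal L\sqrt{\theta\bar\mu}}. \tag{A.2}$$
*Then, with probability at least $1-e^{-5\mathcal L}$, we have $\langle I,I+\Xi\rangle\neq0$, and $W=I$ is the unique minimizer of $\|WX'\|_{1,1}+\|WX''\|_{1,1}$ over $W\in\mathcal A$ with $\langle W-I,I+\Xi\rangle=0$.*

Indeed, (5) gives $n\ge C\nu\bar\mu\mathcal L^4(1-\theta)^{-2}\gamma^{-4}$. This implies (A.1), and it implies that the $\eta$ of Proposition 6 satisfies (A.2). Multiplying the right side of the constraint by a nonzero number only rescales the minimizer. Since $e^{-8\mathcal L}+e^{-5\mathcal L}\le\delta$, Theorem 1 follows.

### A.1. Concentration lemmata

We use three published inequalities.

- **Matrix Bernstein** [17, Thm. 1.4]. Let $Z_i$ be independent, centered, symmetric matrices of size at most $N$, with $\|Z_i\|\le\tau$ and $\|\sum_i\mathbb EZ_i^2\|\le v$. Then
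$$\Pr\Big[\big\|\textstyle\sum_iZ_i\big\|\ge s\Big]\le2N\exp\big(-s^2/(2v+2\tau s/3)\big).$$
- **Gaussian series** [17, Thm. 1.5]. Let $A_i$ be fixed matrices with both dimensions at most $N$, and let $\xi_i$ be independent standard Gaussians. If $\|\sum_iA_iA_i^\top\|\le v$ and $\|\sum_iA_i^\top A_i\|\le v$, then
$$\Pr\Big[\big\|\textstyle\sum_i\xi_iA_i\big\|\ge s\Big]\le2Ne^{-s^2/(2v)}.$$
- **Hanson-Wright** [18, Thm. 1.1]. If $x$ has independent centered entries of sub-Gaussian norm at most $K$, then for $s\ge1$,
$$\Pr\big[|x^\top Bx-\mathbb Ex^\top Bx|>CK^2\|B\|_F\,s\big]\le2e^{-s}.$$

**Lemma 1.** *Let $Z,Z_1,\dots,Z_n$ be i.i.d. symmetric matrices of size at most $N$. Suppose that*
$$\Pr[\|Z\|>\tau]\le e^{-20\mathcal L},\qquad \mathbb E\|Z\|^2\le e^{10\mathcal L}\tau^2,\qquad \big\|\mathbb E[Z^2\mathbf 1_{\|Z\|\le\tau}]\big\|\le v .$$
*Then, with probability at least $1-e^{-10\mathcal L}$,*
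$$\Big\|\frac1n\sum_pZ_p-\mathbb EZ\Big\|\le C\Big(\sqrt{v\mathcal L/n}+\tau\mathcal L/n\Big).$$

*Proof.* Replace $Z_p$ by $Z_p\mathbf 1_{\|Z_p\|\le\tau}$. This changes the sum with probability at most $ne^{-20\mathcal L}$. By Cauchy-Schwarz, it changes the mean by at most $\tau e^{-5\mathcal L}\le\tau/n$. Now center the truncated matrices and apply matrix Bernstein. $\blacksquare$

Let $\beta:=\mathbb E|X_{ip}|=\sqrt{2\theta/\pi}$.

**Lemma 2.** *Let $X$ be a batch of $n$ columns, and fix $B\in\mathbb R^{N\times N}$. Each of the following holds with probability at least $1-e^{-10\mathcal L}$:*
$$\text{(a)}\quad\big|\tfrac1n\langle X,BX\rangle-\operatorname{tr}B\big|\le C\sqrt{\mathcal L/(\theta n)}\,\|B\|_F,$$
$$\text{(b)}\quad\big|\tfrac1n\langle\operatorname{sign}X,BX\rangle-\beta\operatorname{tr}B\big|\le C\sqrt{\mathcal L/n}\,\|B\|_F .$$

*Proof.* Normalize $\|B\|_F=1$, and let $x$ be one column. Its entries have sub-Gaussian norm at most $C/\sqrt\theta$.

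(a) The centered variable $Z=x^\top Bx-\operatorname{tr}B$ satisfies
$$\mathbb EZ^2=(3/\theta-1)\sum_iB_{ii}^2+\sum_{i<j}(B_{ij}+B_{ji})^2\le3/\theta .$$
By Hanson-Wright, Lemma 1 applies with $\tau=C\mathcal L/\theta$ and $v=3/\theta$.

(b) Here the centered variable is
$$Z=\sum_iB_{ii}(|x_i|-\beta)+\sum_{i\ne j}B_{ij}\operatorname{sign}(x_i)x_j .$$
Terms that belong to different index sets $\{i\}$ or $\{i,j\}$ are uncorrelated, so $\mathbb EZ^2\le2$. The first sum has sub-Gaussian norm at most $C/\sqrt\theta$.

Given the magnitudes $|x_i|$, the second sum is a centered quadratic form in independent signs. Its matrix has Frobenius norm at most $\max_j|x_j|$. This maximum is at most $C\sqrt{\mathcal L/\theta}$ except with probability $e^{-21\mathcal L}$. By Hanson-Wright, Lemma 1 applies with $\tau=C\mathcal L^{3/2}/\sqrt\theta$ and $v=2$.

In both cases the square-root term of Lemma 1 dominates up to a constant, because $n\ge\mathcal L^4/\theta$. $\blacksquare$

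For a batch $X$ with support pattern $\Omega$, let $\Omega^c:=\mathbf 1\mathbf 1^\top-\Omega$ and $\rho_k:=\|u_k^*X\|^2/n$. Define self-adjoint operators $\mathsf M,\mathsf Q,\mathsf F$ on $\mathcal A$ by
$$\begin{aligned}
\langle W,\mathsf MW\rangle&=\tfrac1n\|WX\|_F^2,\\
\langle W,\mathsf QW\rangle&=\tfrac1n\|WX\|_F^2-\textstyle\sum_k\rho_k|\tilde w_k|^2,\\
\langle W,\mathsf FW\rangle&=\tfrac1n\|\Omega^c\circ(WX)\|_F^2 .
\end{aligned}$$
For batch $t$, the operators $\mathsf M_t$ and $\mathsf Q_t$ represent $m_t$ and $q_t$. Let $\bar{\mathsf Q}$ represent the form $\Delta$. For $x\in\mathbb R^N$, define $\mathsf B_x:\mathcal A\to\mathbb R^N$ by $\mathsf B_xW=Wx$.

**Lemma 3.** *With probability at least $1-(N+3)e^{-10\mathcal L}$, a batch is* good, *meaning that:*

1. *$\|\mathsf B_{x_p}\|^2\le C\bar\mu\mathcal L^2$ for every column $x_p$;*
2. *$\|\mathsf M-\mathrm{Id}\|\le\varepsilon$ and $\|\mathsf Q-\bar{\mathsf Q}\|\le\varepsilon$;*
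3. *$\ker\mathsf F=\mathbb RI$, and the pseudoinverse satisfies $\|\mathsf F^\dagger\|\le4/((1-\theta)\gamma)$.*

*Proof.* We have $\mathsf B_x=\theta^{-1/2}\sum_i\Omega_i\xi_i\mathsf B_{e_i}$, where
$$\sum_i\mathsf B_{e_i}^*\mathsf B_{e_i}=\mathrm{Id},\qquad\sum_i\mathsf B_{e_i}\mathsf B_{e_i}^*=\sum_sB_sB_s^\top\preceq\mu I .$$
In particular $\|\mathsf B_{e_i}\|\le1$. Matrix Bernstein, with $\tau=1$ and $v=\theta\mu$, gives
$$\Big\|\sum_i\Omega_i\mathsf B_{e_i}\mathsf B_{e_i}^*\Big\|\le C(\theta\mu+\mathcal L)$$
except with probability $e^{-21\mathcal L}$. Condition on $\Omega$ and apply the Gaussian series bound. This yields $\|\mathsf B_x\|^2\le\tau:=C\bar\mu\mathcal L^2$ except with probability $e^{-20\mathcal L}$. A union bound over the columns gives item 1.

Both $\mathsf M$ and $\mathsf F$ are averages of i.i.d. operators $Z$ with $0\preceq Z\preceq\mathsf B_x^*\mathsf B_x$. Since $\mathbb E\,\mathsf B_x^*\mathsf B_x=\mathrm{Id}$, we have $\mathbb E[Z^2\mathbf 1_{\|Z\|\le\tau}]\preceq\tau\,\mathrm{Id}$. Also $\mathbb E\|Z\|^2\le\mathbb E\|x\|^4\le3N^2/\theta$. By Lemma 1 and (A.1), each average is within $C\sqrt{\bar\mu\mathcal L^3/n}\le\varepsilon/2$ of its mean.

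Lemma 2(a) with $B=\operatorname{Re}(u_ku_k^*)$ gives $|\rho_k-1|\le\varepsilon/2$ for each $k$. Together with $\sum_k|\tilde w_k|^2\le\|W\|_F^2$, this proves item 2.

For item 3, note that $\mathsf FI=0$ and $\mathbb E\langle W,\mathsf FW\rangle=(1-\theta)\sum_{i\ne j}W_{ij}^2$. Since $\sum_k|\tilde w_k|^2\ge\operatorname{tr}(W^2)$,
$$\Delta(W)\le\|W\|_F^2-\operatorname{tr}(W^2)=\tfrac12\|W-W^\top\|_F^2\le2\sum_{i\ne j}W_{ij}^2 .$$
For $W\in\mathcal A_0$, it follows that
$$\langle W,\mathsf FW\rangle\ge\big((1-\theta)\gamma/2-\varepsilon\big)\|W\|_F^2\ge\tfrac14(1-\theta)\gamma\|W\|_F^2.\qquad\blacksquare$$

### A.2. Proof of Proposition 6

The batches $0,\dots,T$ are all good with probability at least $1-e^{-8\mathcal L}$. Outside this event, set $\Xi=0$. We now work on the event.

*Initialization.* Let $\sigma_1\le\sigma_2\le\cdots$ be the generalized eigenvalues of $(\mathsf Q_0,\mathsf M_0)$. Since $\bar{\mathsf Q}\succeq0$, we have $\sigma_1\ge-\varepsilon/(1-\varepsilon)$. The Courant-Fischer principle, applied with the hyperplane $\mathcal A_0$, gives $\sigma_2\ge(\gamma-\varepsilon)/(1+\varepsilon)$. Testing with $I$ gives $\sigma_1\le\varepsilon/(1-\varepsilon)<\sigma_2$, so $W_0$ is unique up to sign. The other eigenvectors span $\mathcal H$, and hence
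$$q_0(D,D)\ge\sigma_2\,m_0(D,D)\ge\tfrac\gamma2\|D\|_F^2\qquad(D\in\mathcal H). \tag{A.3}$$

Write $I=aW_0-E_0$ with $E_0\in\mathcal H$. The two terms are orthogonal for both forms, so
$$m_0(I,I)=a^2N+m_0(E_0,E_0),\qquad q_0(I,I)=\sigma_1a^2N+q_0(E_0,E_0).$$
Here $q_0(I,I)\le\varepsilon N$ and $a^2N\le(1+\varepsilon)N$. Thus $q_0(E_0,E_0)\le3\varepsilon N$, and (A.3) gives $\|E_0\|_F^2\le3N/16$. It follows that $m_0(E_0,E_0)<(1-\varepsilon)N\le m_0(I,I)$, so $a\ne0$.

*Correction steps.* Let $\mathsf K$ be the inverse of the compression of $\mathsf Q_0$ to $\mathcal H$, extended by zero on $\mathcal H^\perp$. It is self-adjoint, $\|\mathsf K\|\le2/\gamma$ by (A.3), and $\mathsf K\mathsf Q_0D=D$ for $D\in\mathcal H$. Step 2 reads
$$W_t=W_{t-1}-\mathsf K\mathsf Q_tW_{t-1}.$$
The errors $E_t:=aW_t-I$ lie in $\mathcal H$ and satisfy
$$E_t=\mathsf R_tE_{t-1}-\mathsf K\mathsf Q_tI,\qquad\mathsf R_t:=\mathsf K(\mathsf Q_0-\mathsf Q_t),\qquad\|\mathsf R_t\|\le4\varepsilon/\gamma\le1/8. \tag{A.4}$$

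Define $\Xi:=\mathsf M_0(I+E_T)-I$, so that $m_0(W,W_T)=a^{-1}\langle W,I+\Xi\rangle$. Fix $B\in\mathcal A$ and unroll (A.4):
$$\langle B,\Xi\rangle=\langle B,\mathsf M_0I-I\rangle+\langle\mathsf M_0B,\mathsf R_T\cdots\mathsf R_1E_0\rangle-\sum_{t=1}^T\langle B^{(t)},\mathsf Q_tI\rangle, \tag{A.5}$$
where $B^{(t)}:=\mathsf K\mathsf R_{t+1}^*\cdots\mathsf R_T^*\mathsf M_0B$.

Lemma 2(a) bounds the first term by $C\sqrt{\mathcal L/(\theta n)}\|B\|_F$. The second is at most $2\cdot8^{-T}\sqrt N\|B\|_F\le2\|B\|_F/P$ in absolute value.

*The sum in (A.5).* For any fixed $D\in\mathcal A$,
$$\langle D,\mathsf Q_tI\rangle=\tfrac1n\langle X_t,A_DX_t\rangle,\qquad A_D:=D-\sum_k(\operatorname{Re}\tilde d_k)\operatorname{Re}(u_ku_k^*).$$
The matrix $A_D$ is traceless. For real numbers $b_k$,
$$\Big\|\sum_kb_ku_ku_k^*\Big\|_F^2=\sum_{k,l}b_kb_l|u_k^*u_l|^2\le\nu\sum_kb_k^2 .$$
With Schur's inequality, this gives $\|A_D\|_F\le2\sqrt\nu\|D\|_F$. By Lemma 2(a), except with probability $e^{-10\mathcal L}$,
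$$|\langle D,\mathsf Q_tI\rangle|\le C\sqrt{\nu\mathcal L/(\theta n)}\,\|D\|_F . \tag{A.6}$$

The matrix $B^{(t)}$ depends only on the batches $0,t+1,\dots,T$. Set it to zero unless these batches are good. Then it is independent of batch $t$, and $\|B^{(t)}\|_F\le(4/\gamma)8^{t-T}\|B\|_F$. Apply (A.6) conditionally with $D=B^{(t)}$, and sum the geometric series. We obtain $|\langle B,\Xi\rangle|\le\eta\|B\|_F$ except with probability $(T+1)e^{-10\mathcal L}\le e^{-8\mathcal L}$. $\blacksquare$

### A.3. Proof of Proposition 7

We construct a dual certificate, as in the deterministic criterion of [3, Prop. 1]. To preserve independence, each batch corrects the fluctuations of the other.

Assume that both batches are good, with operators $\mathsf F'$ and $\mathsf F''$. Define $\Gamma'\in\mathcal A$ by
$$\langle D,\Gamma'\rangle=\tfrac1n\langle\operatorname{sign}X',DX'\rangle-\beta\operatorname{tr}D\qquad(D\in\mathcal A),$$
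and define $\Gamma''$ likewise. By Lemma 2(b), both are weakly $C\sqrt{\mathcal L/n}$-small.

Test $\Xi,\Gamma',\Gamma''$ against $I$. By (A.1), (A.2) and $\theta\bar\mu\ge1$, we may assume that
$$|\operatorname{tr}\Xi|\le N/2,\qquad|\operatorname{tr}\Gamma'|,\ |\operatorname{tr}\Gamma''|\le\beta N/2 .$$
In particular $\langle I,I+\Xi\rangle\ne0$. The number
$$\alpha:=\frac{2\beta N+\operatorname{tr}\Gamma'+\operatorname{tr}\Gamma''}{N+\operatorname{tr}\Xi}$$
then satisfies $|\alpha|\le6\sqrt\theta$. Put
$$K':=\mathsf F'^\dagger(\alpha\Xi-\Gamma''),\qquad K'':=-\mathsf F''^\dagger\Gamma',$$
$$Z':=\operatorname{sign}X'+\Omega'^c\circ(K'X'),\qquad Z'':=\operatorname{sign}X''+\Omega''^c\circ(K''X'').$$

*Stationarity.* For every $D\in\mathcal A$,
$$\tfrac1n\big(\langle Z',DX'\rangle+\langle Z'',DX''\rangle\big)=\langle D,\ 2\beta I+\Gamma'+\Gamma''+\mathsf F'K'+\mathsf F''K''\rangle=\alpha\langle D,I+\Xi\rangle. \tag{A.7}$$
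To check the last equality, note that $\mathsf F'\mathsf F'^\dagger$ and $\mathsf F''\mathsf F''^\dagger$ both equal the projection onto $\mathcal A_0$. The traceless parts of the two matrices paired with $D$ therefore agree. Their traces agree by the choice of $\alpha$.

*Size off the support.* The $(i,p)$ entry of $K'X'$ equals $\langle B_{ip},\alpha\Xi-\Gamma''\rangle$, where $B_{ip}:=\mathsf F'^\dagger\mathsf B_{x_p'}^*e_i$. The matrix $B_{ip}$ depends only on $X'$, so it is independent of $\Xi$ and of $\Gamma''$. By Lemma 3,
$$\|B_{ip}\|_F\le\frac{C\mathcal L\sqrt{\bar\mu}}{(1-\theta)\gamma}.$$
Weak smallness, (A.1) and (A.2) now give
$$|(K'X')_{ip}|\le C\Big(\sqrt\theta\,\eta+\sqrt{\mathcal L/n}\Big)\frac{\mathcal L\sqrt{\bar\mu}}{(1-\theta)\gamma}\le\frac12 .$$
The same argument bounds the entries of $K''X''$.

We have used weak smallness $3Nn+3$ times. Including the probability that a batch is not good, the total failure probability is at most $e^{-5\mathcal L}$.

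*Uniqueness.* Write $\bar X=(X'\ X'')$, $\bar Z=(Z'\ Z'')$ and $\bar\Omega=(\Omega'\ \Omega'')$. Then $\bar Z$ equals $\operatorname{sign}\bar X$ on the support, and its other entries have magnitude at most $1/2$. For $D\in\mathcal A$, it follows that
$$\|(I+D)\bar X\|_{1,1}\ge\|\bar X\|_{1,1}+\langle\bar Z,D\bar X\rangle+\tfrac12\|\bar\Omega^c\circ(D\bar X)\|_{1,1}.$$
If $\langle D,I+\Xi\rangle=0$, the middle term vanishes by (A.7). So $I$ is a minimizer.

Any other minimizer $I+D$ satisfies $\bar\Omega^c\circ(D\bar X)=0$, and hence $D\in\ker\mathsf F'=\mathbb RI$. Since $\langle I,I+\Xi\rangle\ne0$, the constraint forces $D=0$. $\blacksquare$

## Appendix B. Proof of Theorem 2

Every filter is a multiple of $I$ plus a nilpotent matrix. Traceless filters are therefore nilpotent, and $\gamma=1$. If $h_0\ne0$ is the constant coefficient of $H$, then $\operatorname{tr}(GH)=h_0\operatorname{tr}G$. So the constraint in (2) fixes $\langle W,I\rangle$ at a nonzero value. Split $X$ into two batches of $n=P/2$ columns, which satisfies (A.1), and apply Proposition 7 with $\Xi=0$.

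If the longest path has $\ell$ arcs, then $S^{\ell+1}=0$. Since $\|B_s\|\le1$, we get $\mu\le r\le\ell+1$. For the directed path, the matrices $S^j/\sqrt{N-j}$ with $0\le j<N$ form an orthonormal basis of $\mathcal A$. Hence $\mu\le\sum_{j<N}1/(N-j)\le1+\log N$. $\blacksquare$

## Appendix C. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** By Schur's inequality, $\gamma>0$ exactly when every normal filter is scalar. If $W\in\mathcal A$ is normal, then $W^\top$ is a real polynomial in $W$, so $W^\top\in\mathcal A$.

(a) Two invertible filters satisfy $H_1H_1^\top=H_2H_2^\top$ exactly when $H_1^{-1}H_2$ is orthogonal. If $\gamma>0$, the only orthogonal filters are $\pm I$.

If $\gamma=0$, take a non-scalar normal $W\in\mathcal A$. When $W\ne W^\top$, the filter $\exp(t(W-W^\top))$ is orthogonal and non-scalar for small $t\ne0$. When $W=W^\top$, the same is true of $I-2\Pi$, where $\Pi$ is the projector onto one eigenspace of $W$.

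(b) Since $W^\top\in\mathcal A$, a normal filter $W$ commutes with both $S$ and $S^\top$. So $\gamma>0$ whenever the linear map $W\mapsto([W,S],[W,S^\top])$ on $\mathbb R^{N\times N}$ has rank $N^2-1$. Its minors are polynomials in the weights, so one example suffices.

Let $A$ be the adjacency matrix of a set of arcs that forms a spanning tree when directions are ignored. Take $S=\operatorname{diag}(1,\dots,N)+tA$. For $t\ne0$, the map has the same kernel as
$$W\mapsto\big([W,S+S^\top],\,[W,A-A^\top]\big).$$
At $t=0$, the kernel of this second map consists of the diagonal matrices that commute with $A-A^\top$. These are scalar, because the tree is connected. The rank is therefore $N^2-1$ for all small $t$. $\blacksquare$

**Proof of Proposition 2.** Let $E_j=(e_1+e_j)e_j^\top$ for $j\ge2$. These matrices are idempotent, and $E_iE_j=0$ for $i\neq j$. Hence $\mathcal A=\operatorname{span}\{I,E_2,\dots,E_N\}$.

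A filter $W=bI+\sum_jt_jE_j$ is triangular, so $\Delta(W)=\sum_jt_j^2$. If $W$ is traceless, its diagonal is the centered version of $(0,t_2,\dots,t_N)$. Then $\|W\|_F^2\le2\Delta(W)$, which gives $\gamma\ge1/2$.

The unit left eigenvectors are $e_2,\dots,e_N$ and $(1,-1,\dots,-1)^\top/\sqrt N$, so $\nu\le2$. The matrices $E_j/\sqrt2$ are orthonormal. Extending them to a basis gives $e_1^\top(\sum_sB_sB_s^\top)e_1\ge(N-1)/2$. Also $\mu\le r=N$.

Suppose that rows $2,\dots,N$ of $X$ are linearly dependent. Choose $t\ne0$ with $\sum_{j\ge2}t_je_j^\top X=0$ and all $|t_j|<1$. The filter $W=I+\sum_jt_jE_j$ is invertible and non-scalar. It leaves row 1 of $X$ unchanged and multiplies row $j$ by $1+t_j$, so it preserves the support.

The rows are always dependent if $P\le N-2$. They are also dependent if row 2 vanishes, which has probability $(1-\theta)^P\ge1-\theta P$. $\blacksquare$

## Appendix D. Proofs of Propositions 3 to 5

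**Proof of Proposition 3.** The bound $\mu\le r$ follows from $\|B_s\|\le1$. Next, $\nu\le\|\sum_ku_ku_k^*\|$. An eigenvalue with algebraic multiplicity $m$ and geometric multiplicity $m'$ contributes at most $\lceil m/m'\rceil$ to this norm. That number is at most the size of its largest Jordan block, and these sizes sum to $r$.

Now let $S=V\Lambda V^{-1}$. Let $U_\lambda$ collect the columns of $(V^{-1})^*$ that belong to the eigenvalue $\lambda$. Its singular values are at least $1/\|V\|$. The orthogonal projector onto its range is therefore dominated by $\|V\|^2U_\lambda U_\lambda^*$. Summing over $\lambda$ gives $\nu\le\|V\|^2\|V^{-1}\|^2$.

Let $\tilde b_{sk}$ be the frequency response of $B_s$, and put $\omega_k=\sum_s|\tilde b_{sk}|^2$. The complex matrix $\sum_s\overline{\tilde b_{sk}}B_s$ has eigenvalue $\omega_k$ and Frobenius norm $\sqrt{\omega_k}$, so $\omega_k\le1$. For a unit vector $y$,
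$$\sum_s\|y^\top B_s\|^2\le\|V^{-1}\|^2\sum_k|(y^\top V)_k|^2\,\omega_k\le\|V^{-1}\|^2\|V\|^2.\qquad\blacksquare$$

**Proof of Proposition 4.** After relabeling the nodes, $S$ is triangular with diagonal entries in $\{0,\dots,d\}$. The matrix $\prod_{j=0}^d(S-jI)$ has zero diagonal and is supported on pairs joined by a directed path. Its $(\ell+1)$th power therefore vanishes. Hence $r\le(d+1)(\ell+1)$, and Proposition 3 bounds $\mu$ and $\nu$.

Split $W\in\mathcal A_0$ into its diagonal part $W_{\rm d}$ and off-diagonal part $W_{\rm o}$. Triangularity gives $\Delta(W)=\|W_{\rm o}\|_F^2$. Using $\operatorname{tr}W_{\rm d}=0$, $[W,S]=0$ and $\|S\|\le2d$,
$$\lambda_{\mathcal G}\|W_{\rm d}\|_F^2\le\sum_{\text{arcs }j\to i}(W_{ii}-W_{jj})^2=\|[W_{\rm d},S]\|_F^2=\|[W_{\rm o},S]\|_F^2\le16d^2\Delta(W).$$
Since $\lambda_{\mathcal G}\le2d^2$, we get $\|W\|_F^2\le18d^2\Delta(W)/\lambda_{\mathcal G}$. $\blacksquare$

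**Proof of Proposition 5.** Let $Z=\operatorname{diag}(z_i)$ and $\Sigma=Z^{1/2}LZ^{1/2}$. Then $S=Z^{1/2}\Sigma Z^{-1/2}$ with $\Sigma$ symmetric, so Proposition 3 gives $\mu,\nu\le2$. Moreover $\|\Sigma\|\le4d$, and $|\Sigma_{ij}|\ge1$ on every edge.

Each $W\in\mathcal A_0$ equals $Z^{1/2}\Phi Z^{-1/2}$, where $\Phi$ is symmetric, traceless and commutes with $\Sigma$. We have $\|W\|_F^2\le2\|\Phi\|_F^2$ and
$$\Delta(W)=\sum_{i,j}\Phi_{ij}^2\Big(\frac{z_i}{z_j}-1\Big)=\frac12\sum_{i,j}\Phi_{ij}^2\frac{(z_i-z_j)^2}{z_iz_j}.$$
Call two nodes *close* if $|z_i-z_j|\le d^{-2}$. In particular, each node is close to itself. Split $\Phi=\Phi_{\rm d}+\Phi_{\rm c}+\Phi_{\rm f}$ into its diagonal, its entries on distinct close pairs, and the rest. The last display gives
$$\|\Phi_{\rm f}\|_F^2\le8d^4\Delta(W). \tag{D.1}$$

Let $\mathcal N[i]$ be the closed neighborhood of $i$. A *witness* for an ordered close pair $(i,j)$ with $i\ne j$ is a neighbor $v$ of $i$ such that:

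- (W1) no node of $\mathcal N[j]$ is close to $v$;
- (W2) $i$ is the only node of $\mathcal N[v]$ that is close to $j$.

*Witnesses exist.* Fix $i\neq j$. At most $d^2$ nodes other than $i$ and $j$ lie within distance two of $i$. Given $z_j$, each is close to $j$ independently with probability at most $2d^{-2}$. By a Chernoff bound, at most $C\log N$ of them are close to $j$, except with probability $N^{-3}/2$.

Each of these nodes, and $j$ itself, has at most $\kappa+1$ neighbors of $i$ in its closed neighborhood. So if $(i,j)$ is close, at most $C(\kappa+1)\log N$ neighbors of $i$ violate (W2) or lie in $\mathcal N[j]$.

Now condition instead on the rates in $\mathcal N[j]$. Each neighbor of $i$ outside $\mathcal N[j]$ violates (W1) independently with probability at most $2(d+1)d^{-2}$. At most $C\log N$ do so, except with probability $N^{-3}/2$. By the degree assumption and a union bound, every close pair has a witness with probability at least $1-1/N$.

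*Witnesses give the gap.* If $v$ is a witness for $(i,j)$, then
$$[\Phi_{\rm d}+\Phi_{\rm c},\Sigma]_{vj}=-\Sigma_{vi}\Phi_{ij}.$$
By (W2), the pair $(v,j)$ determines $i$, so distinct close pairs use distinct entries of this commutator. Hence
$$\|\Phi_{\rm c}\|_F\le\|[\Phi_{\rm d}+\Phi_{\rm c},\Sigma]\|_F=\|[\Phi_{\rm f},\Sigma]\|_F\le8d\,\|\Phi_{\rm f}\|_F .$$
Finally, since $\operatorname{tr}\Phi_{\rm d}=0$,
$$2\lambda_{\mathcal G}\|\Phi_{\rm d}\|_F^2\le\|[\Phi_{\rm d},\Sigma]\|_F^2=\|[\Phi_{\rm c}+\Phi_{\rm f},\Sigma]\|_F^2\le64d^2\|\Phi_{\rm c}+\Phi_{\rm f}\|_F^2 .$$
Combining these two bounds with (D.1) and $\lambda_{\mathcal G}\le2d^2$ gives $\|W\|_F^2\le Cd^8\Delta(W)/\lambda_{\mathcal G}$. $\blacksquare$
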